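# CONVEX DOMAINS WITHOUT LONG-STEP BARRIERS: SHARP WORST-CASE BOUNDS ON REGULARITY, NORMALITY AND PREDICTOR STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for long interior-point steps rest on properties such as $\gamma$-regularity and $\gamma$-normality of a self-concordant barrier. These keep the quadratic model of the barrier accurate for a fraction of order $1/\gamma$ of the way to the boundary. The standard barriers have $\gamma=O(1)$. We construct a bounded convex domain in $\mathbf R^n$ on which every self-concordant barrier, whatever its parameter, needs $\gamma=\Omega(n)$. The same bound holds for the corresponding guarantee on the predictor step of the cone-free primal-dual method. The universal barrier attains $\gamma=O(n)$, so the worst-case order is exactly $n$. For the $\ell_1$-ball and $8\le\gamma\le n$, we show that the best parameter compatible with a given $\gamma$ is $2^{\Theta(n/\gamma)}$, up to a polynomial factor. The lower bound carries over to the nuclear norm ball and to quartic sums of squares. The results concern single steps and barriers on the domain itself, without additional variables.

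**Key words.** convex optimization, interior-point methods, self-concordant barriers, long steps, universal barrier

**AMS subject classifications.** 90C51, 90C25, 52A41, 52A21

## 1. Introduction.

Consider the problem

$$\inf_x\{\langle c,x\rangle : Ax+b\in Q\}, \tag{1.1}$$

where $Q\subset\mathbf R^n$ is an open convex domain with a self-concordant barrier $\Phi$. Nemirovski and Tunçel [12] showed that, given the Legendre transformation of $\Phi$, one can treat (1.1) by primal-dual methods with no conic reformulation; see [6] for later developments. Their proximity measure is computable, so the stepsize can be chosen by line search. Self-concordance guarantees that this search advances by a constant fraction of the radius of the Dikin ellipsoid. The boundary of $Q$ can be much farther away, and one would like to know when the step is provably longer.

Section 7.2 of [12] collects three properties designed for this purpose:

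1) $\alpha$-regularity, due to Nesterov and Nemirovski [14];

2) convexity of the gradient product [15, 4], now called negative curvature [16, 5, 2];

3) $\beta$-normality, due to Nemirovski [10].

Each controls the Hessian in terms of the distance to the boundary rather than the local Euclidean norm. Hyperbolic barriers have all three properties, with $\alpha=\beta=2$ [4]. The barriers for geometric programming and entropy in [12] are 6-regular. For a general domain there are barriers with parameter $O(n)$ [13, 1, 8], but the known bounds on their $\alpha$ and $\beta$ grow with $n$ [3].

This leaves open whether the existence theorem for barriers has a long-step counterpart. Does every convex domain have a barrier with moderate $\alpha$ or $\beta$, if we are willing to pay with a larger parameter? We show that *in the worst case no increase of the parameter helps, and the universal barrier is already optimal up to an absolute constant.* Specifically:

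- There is a bounded convex domain in $\mathbf R^n$ on which every self-concordant barrier has $\alpha,\beta=\Omega(n)$. Every bounded convex domain has a barrier with $\alpha,\beta=O(n)$ (Theorem 4.4).
- The obstruction affects the predictor step itself. If the boundary is $T$ Dikin radii away, a $\beta$-normal barrier allows a step of $\Omega(\sqrt{T/\beta})$ radii. On our domain, a guarantee of $\sqrt{T/\gamma}$ radii for all predictor steps forces $\gamma=\Omega(n)$ (Theorem 4.4).
- Replacing the Hessian by another quadratic form does not help, and self-concordance is not needed for this conclusion (Theorem 4.1).
- On the $\ell_1$-ball, exponent $\gamma$ costs a parameter $2^{\Omega(n/\gamma)}$. For $8\le\gamma\le n$, the parameter $O(n^9)2^{O(n/\gamma)}$ suffices (Theorems 5.1 and 5.2).

We know of no earlier lower bound on these exponents that grows with the dimension and applies to all barriers on a domain.

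The lower bounds come from a strengthening of Jensen's inequality. If a convex function has good quadratic models, a random perturbation can be replaced by one of smaller covariance without increasing the expected value of the function. This remains true when the new perturbation lies outside the convex hull of the old one. Many such replacements push a random point to the boundary while the expected value of the barrier stays bounded.

Replacing summands one at a time is Lindeberg's device [9]. The accumulation of small moves in fresh coordinates is familiar from the non-approximability theorems of Kurzweil [7] and of Nemirovskii and Semenov [11]. In fixed dimension we must reuse the coordinates at infinitely many scales. We do this with a greedy code of Gilbert–Varshamov type, arranged in the spirit of Schulman's tree codes [17].

Section 2 contains definitions and standard facts. Section 3 reduces the long-step properties to one comparison inequality. Section 4 constructs the extremal domain, and Section 5 treats the $\ell_1$-ball. Section 6 discusses applications and the limits of the results.

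## 2. Preliminaries on self-concordant barriers.

### 2.1. Notation.

A *domain* is a nonempty open convex set. We abbreviate "self-concordant" to s.c. and "s.c. barrier with parameter $\vartheta\ge1$" to $\vartheta$-s.c.b. These terms are used as in [12]. In particular, an s.c. function tends to $+\infty$ at the boundary of its domain. All s.c. functions below are nondegenerate and equal $+\infty$ outside their domains.

The letters $c,C$ in estimates denote positive absolute constants, which we have not tried to optimize. The Euclidean norm is $|\cdot|$, and $\rho(t)=t-\ln(1+t)$. For $x\in Q$ put

$$\pi_x(h)=\inf\{1/\mu:\ \mu>0,\ x\pm\mu h\in Q\},\qquad \|h\|_x=\langle\Phi''(x)h,h\rangle^{1/2}.$$

For a differentiable convex function $f$, put

$$\mathcal R_x(h)=f(x+h)-f(x)-\langle f'(x),h\rangle .$$

### 2.2. Long-step properties: definitions.

Let $\Phi$ be s.c. on $Q$, with Legendre transformation $\Phi_*$, and let $\gamma\ge1$. The first two definitions are taken from [12, Section 7.2].

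**(N)** $\Phi$ is *$\gamma$-normal* if, whenever $r=\pi_x(h)<1$,

$$(1-r)^{\gamma}\Phi''(x)\preceq\Phi''(x+h)\preceq(1-r)^{-\gamma}\Phi''(x).$$

**(R)** $\Phi$ is *$\gamma$-regular* if it is $C^4$ and, for all $x,h$,

$$|D^4\Phi(x)[h,h,h,h]|\le\gamma(\gamma+1)\,\pi_x(h)^2\|h\|_x^2 .$$

Logarithmically homogeneous barriers with negative curvature are 2-normal [2, Proposition 3.2], so they need no separate treatment.

A primal path-tracing step [12, (4.8)] from an exactly central pair takes $(x,\Phi'(x))$ to $(x+h,y_+)$, where $y_+=\Phi'(x)+\Phi''(x)h$. The proximity measure after the step is

$$\Psi_x(h)=\Phi(x+h)+\Phi_*(y_+)-\langle y_+,x+h\rangle .$$

Every $h$ with $\langle\Phi'(x),h\rangle>0$ occurs as such a step for some problem (1.1): maximize $u$ subject to $x+uh\in Q$.

**(P)** $\Phi$ *makes $\gamma$-long steps with tolerance $\kappa\ge0$* if

$$\langle\Phi'(x),h\rangle>0,\quad \gamma\,\pi_x(h)\|h\|_x\le1\quad\Longrightarrow\quad\Psi_x(h)\le\kappa .$$

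Unless stated otherwise, $\kappa=1$. The number $T=\|h\|_x/\pi_x(h)$ is the distance, in the local norm, from $x$ to the boundary along the line of the step. Thus (P) says that steps of length $\sqrt{T/\gamma}$ are accepted.

We say that $\Phi$ *has exponent $\gamma$* if it satisfies at least one of (N), (R), (P).

### 2.3. Basic properties.

Facts SC.II and SC.III are proved in [13].

**SC.I.** The function $\pi_x$ is a seminorm. It does not change when $Q$ is replaced by an affine section through $x$ containing the direction in question. If $\pi_x(h)<1$, then $x+h\in Q$ and, by convexity, $\pi_{x+h}(\cdot)\le\pi_x(\cdot)/(1-\pi_x(h))$.

**SC.II.** If $\Phi$ is s.c., then

$$\pi_x(h)\le\|h\|_x,\qquad \mathcal R_x(h)\ge\rho(\|h\|_x),\qquad |D^3\Phi(x)[h,v,v]|\le2\|h\|_x\|v\|_x^2 .$$

For $h\neq0$, the function $u\mapsto1/\|h\|_{x+uh}$ is 1-Lipschitz.

**SC.III.** If $\Phi$ is a $\vartheta$-s.c.b., then $\langle\Phi'(x),y-x\rangle\le\vartheta$ for $x,y\in Q$, and $\|h\|_x\le3\vartheta\,\pi_x(h)$.

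**SC.IV.** If $r=\|h\|_x\le1/2$, then $\Psi_x(h)\le2\rho(-r)-r^2<1$; see [12, Lemma 4.2].

**SC.V.** The inequality $|D^3\Phi(x)[h,v,v]|\le\gamma\,\pi_x(h)\|v\|_x^2$ for all $x,h,v$ implies (N). To see this, integrate the derivative of $\ln\|v\|^2_{x+uh}$ and use SC.I.

**SC.VI.** Every bounded domain in $\mathbf R^n$ has a $Cn$-s.c.b. with $|D^4\Phi(x)[h,h,h,h]|\le C\|h\|_x^4$. One restricts the universal barrier of the cone over the domain [13]; the bound on the fourth derivative is due to Güler [3].

REMARK 2.1. *A $\gamma$-normal s.c. function makes $6\gamma$-long steps.* Estimates of this kind are the purpose of [14, 10], and the argument is short. Let $6\gamma\pi_x(h)\|h\|_x\le1$. By SC.IV we may assume $\|h\|_x>1/2$, so that $\gamma\pi_x(h)\le1/3$. Integrating (N) bounds the dual local norm at $x$ of $\Phi'(x+h)-y_+$ by $\frac32\gamma\pi_x(h)\|h\|_x\le\frac14$. Hence the Newton decrement of $\Phi-\langle y_+,\cdot\rangle$ at $x+h$ is at most $1/2$. By [12, (2.6)], $\Psi_x(h)\le\rho(-1/2)<1$.

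## 3. Quadratic models and a comparison inequality.

### 3.1. The setup.

Let $\Lambda\ge2$ and $M\ge1$. We call a differentiable convex function $f$ on $Q$ *$(\Lambda,M)$-quadratic* if for every $x\in Q$ there is a positive semidefinite quadratic form $q_x$ with

$$q_x(h)\le\mathcal R_x(h)\le Mq_x(h)\qquad\text{whenever }\pi_x(h)\le1/\Lambda. \tag{3.1}$$

By SC.I, this property passes to affine sections.

### 3.2. From long steps to quadratic models.

PROPOSITION 3.1. *An s.c. function $\Phi$ is $(\Lambda,4)$-quadratic with*

(i) *$\Lambda=2\gamma$, if it is $\gamma$-normal;*

(ii) *$\Lambda=20\gamma$, if it is $\gamma$-regular;*

(iii) *$\Lambda=2\cdot10^4(1+\kappa)^2\gamma$, if it makes $\gamma$-long steps with tolerance $\kappa$.*

*Proof.* Fix $x$ and $h\ne0$ with $\pi_x(h)\le1/\Lambda$. Put $\varphi(u)=\Phi(x+uh)$ and $g=\varphi''$. It suffices to show that

$$\tfrac12g(0)\le g(u)\le2g(0),\qquad|u|\le1, \tag{3.2}$$

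since (3.1) then holds with $q_x(h)=\|h\|_x^2/4$. By SC.I, $\pi_{x+uh}(h)\le2/\Lambda$ for $|u|\le\Lambda/2$.

(i): This follows from $(1-\frac1{2\gamma})^\gamma\ge\frac12$.

(ii): On $[-5,5]$ we have $|g''|\le8\gamma^2\Lambda^{-2}g=g/50$. Let $G$ be the maximum of $g$ on this interval. Then

$$|g(u)-g(0)-g'(0)u|\le Gu^2/100 .$$

Since $g(\pm5)\ge0$, we get $5|g'(0)|\le g(0)+G/4$, and therefore $G\le2g(0)+G/2$. Thus $G\le4g(0)$ and $|g'(0)|\le0.4g(0)$. It follows that $|g(u)-g(0)|\le0.44g(0)$ for $|u|\le1$.

(iii): Put $\nu=\sqrt g$, $\nu_0=\nu(0)$ and $K=\Lambda/(2\gamma)=10^4(1+\kappa)^2$. We prove that $\nu/\nu_0\in[\frac34,\frac54]$ on $[-1,1]$, which implies (3.2). If $\nu_0\le1/5$, this follows from the last statement of SC.II.

Let $\nu_0>1/5$, and let $J\ni0$ be the largest subinterval of $[-1,1]$ on which the inclusion holds. Put $\ell=\sqrt{K/\nu_0}$. Then $1/\nu(u)\le\ell/10$ on $J$.

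Take $u\in J$ with $\varphi'(u)>0$, and let $0\le v\le0.8\ell$. Since $v^2\nu(u)\le K$, property (P) gives $\Psi_{x+uh}(vh)\le\kappa$ (trivially so if $v=0$). By the definition of $\Phi_*$, for every $w$,

$$\varphi(u+w)\ge\varphi(u+v)+(w-v)\big[\varphi'(u)+v\nu(u)^2\big]-\kappa .$$

For $w\in[0.1\ell,0.7\ell]$, apply this with $v=w\pm1/\nu(u)$ and use $\varphi(u+w)-\varphi(u+v)\le(w-v)\varphi'(u+w)$. We obtain

$$|\varphi'(u+w)-\varphi'(u)-w\nu(u)^2|\le(1+\kappa)\nu(u). \tag{3.3}$$

Now let $u'\in J$ with $u\le u'\le u+0.1\ell$. Estimate $\varphi'(u+0.7\ell)-\varphi'(u+0.2\ell)$ by (3.3), once from $u$ and once from $u'$. Comparing the two estimates gives

$$\tfrac\ell2|\nu(u)^2-\nu(u')^2|\le2(1+\kappa)\big(\nu(u)+\nu(u')\big),$$

that is, $|\nu(u)-\nu(u')|\le4(1+\kappa)/\ell$.

By reflection and continuity, this bound holds for any two points of $J$ at distance at most $0.1\ell$ that have no zero of $\varphi'$ strictly between them. Since $\varphi'$ has at most one zero, each $u\in J$ is reached from $0$ in at most $10/\ell+2$ such hops. Consequently,

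$$\frac{|\nu(u)-\nu_0|}{\nu_0}\le4(1+\kappa)\left[\frac{10}K+\frac2{\sqrt{K\nu_0}}\right]<\frac14 .$$

The inequality is strict, so $J=[-1,1]$. ∎

### 3.3. The comparison inequality.

LEMMA 3.2. *Let $f$ be $(\Lambda,M)$-quadratic on $Q$, and let $x\in Q$. Let $\xi,\eta$ be random vectors with zero mean and finitely many values, each value $h$ satisfying $\pi_x(h)\le1/\Lambda$. If $M\,\mathbf E\eta\eta^T\preceq\mathbf E\xi\xi^T$, then*

$$\mathbf Ef(x+\eta)\le\mathbf Ef(x+\xi).$$

*Proof.* The linear terms have zero mean, and

$$\mathbf E\mathcal R_x(\eta)\le M\,\mathbf Eq_x(\eta)\le\mathbf Eq_x(\xi)\le\mathbf E\mathcal R_x(\xi).\qquad∎$$

The model case is as follows. Let $\xi$ be a random vertex of the $\ell_1$-ball of radius $\sqrt{Mm}$ in $\mathbf R^m$, and let $\eta$ be a random vector of signs. The covariance condition holds, although $\|\eta\|_1=m$ is much larger than $\|\xi\|_1$ when $m\gg M$.

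## 4. A domain without long-step barriers.

THEOREM 4.1. *For all positive integers $n,M$ there is a bounded domain $Q_{n,M}\subset\mathbf R^n$ with the following property. If a differentiable convex function on $Q_{n,M}$ tends to $+\infty$ at the boundary and is $(\Lambda,M)$-quadratic, then $\Lambda\ge cn/M^4$.*

Put $m=300M$ and $k=\lfloor(n-1)/m\rfloor$. If $k=0$, any bounded domain will do, because $\Lambda\ge2$. For $k\ge1$ we construct $Q\subset\mathbf R^{km+1}$ on which necessarily

$$\Lambda>k/(16m^3). \tag{4.1}$$

Taking the product of $Q$ with a cube of dimension $n-km-1$ then proves the theorem, since $n\le2km$.

### 4.1. The construction.

A *letter* is a vector in $\{\pm1\}^m$, and its *parity* is the product of its entries. A uniformly random letter $a$ of prescribed parity satisfies

$$\mathbf Ea=0,\qquad\mathbf Eaa^T=I, \tag{4.2}$$

because any two of its entries are independent uniform signs. A *word* is a $k$-tuple of letters.

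LEMMA 4.2. *There is a map $\chi$ from words to $\{\pm1\}^k$ with the following property. If two distinct words differ in fewer than $k/(2m)$ letters, then their images differ in at least $k/(2m)$ entries.*

*Proof.* We have

$$V\equiv\sum_{i\le k/(2m)}\binom ki\le(2em)^{k/(2m)}\le2^{k/8}.$$

Assign the values of $\chi$ one word at a time. A word has at most $V2^{k/2}$ neighbours that differ from it in fewer than $k/(2m)$ letters. Each neighbour excludes at most $V$ values. In all, at most $2^{3k/4}<2^k$ values are excluded. ∎

Call a finite or infinite sequence of words $w^0,w^1,\dots$ *admissible* if the letters of $w^0$ have parity $+1$ and the $j$-th letter of $w^{l+1}$ has parity $\chi_j(w^l)$ for all $j,l$. Put $\delta_l=m^{-l}$ and

$$Z=\Big\{\sum_{l\ge0}\delta_lw^l:\ (w^l)\text{ infinite and admissible}\Big\}\subset(\mathbf R^m)^k .$$

This set is compact. For $z\in Z$ and $x=(b,t)\in\mathbf R^{km}\times\mathbf R$, define the slack $s_z(x)=t-\langle z,b\rangle+|z|^2/2$. Our domain is

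$$Q=\{x:\ s_z(x)>0\ \ \forall z\in Z,\ \ |x|<\varrho\}, \tag{4.3}$$

with a large radius $\varrho$ fixed below. Apart from the ball, $Q$ is cut out by the tangent planes to a paraboloid at the points of a Cantor set.

We assemble points of $Q$ from $k$ *blocks* $Y_j=(b_j,t_j)\in\mathbf R^m\times\mathbf R$ by setting $x=(b_1,\dots,b_k,\sum_jt_j)$. Then

$$s_z(x)=\sum_{j=1}^ks(z_j;Y_j),\qquad s(\zeta;b,t)\equiv t-\langle\zeta,b\rangle+|\zeta|^2/2. \tag{4.4}$$

Given letters $a^0,\dots,a^{r-1}$, called the *history* of a block, let $p=\sum_{l<r}\delta_la^l$. Define

$$P_r(p)=\Big(p,\ \frac{|p|^2+v_r}2\Big),\qquad v_r=m\sum_{l\ge r}\delta_l^2,$$

and the linear map

$$L_{r,p}(u,\tau)=\big(\delta_ru,\ \delta_r\langle p,u\rangle+\delta_r^2\tau\big).$$

Direct substitution gives

$$s\big(\zeta;P_r(p)+L_{r,p}(u,\tau)\big)=\frac{v_r+|p-\zeta|^2}2+\delta_r\langle p-\zeta,u\rangle+\delta_r^2\tau. \tag{4.5}$$

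A *label* is a triple $\theta=(i,\varepsilon,\varepsilon')\in\{1,\dots,m\}\times\{\pm1\}^2$. The *state of level $r$* with history $a^0,\dots,a^{r-1}$ and label $\theta$ is

$$Y_r(p,\theta)=P_r(p)+\tfrac m{12}L_{r,p}(\varepsilon e_i,\varepsilon'). \tag{4.6}$$

The norms of all $P_r(p)$ and $Y_r(p,\theta)$ are bounded by a number $\varrho_0$ depending only on $m$. We fix $\varrho>3k\varrho_0$.

### 4.2. Slacks of the states.

LEMMA 4.3. *Let $\zeta=\sum_{l\ge0}\delta_l\tilde a^l$ with letters $\tilde a^l$. Let $l_*$ be the first $l<r$ with $\tilde a^l\ne a^l$, and put $l_*=r$ if there is none. Let $D=\|p-\zeta\|_\infty$, and let $Y$ be either $P_r(p)$ or $Y_r(p,\theta)$. Then*

(i) *$D\le3\delta_{l_*}$, and $D\ge\delta_{l_*}$ if $l_*<r$;*

(ii) *$s(\zeta;Y)\ge m\delta_r^2/4+D^2/3$;*

(iii) *$s(\zeta;Y)\le3m\delta_r^2$ if $l_*=r$.*

*Proof.* (i): If $l_*=r$, then $D\le\sum_{l\ge r}\delta_l\le2\delta_r$. Otherwise, level $l_*$ contributes exactly $2\delta_{l_*}$ to the $\ell_\infty$-distance. All later levels together change it by at most $2\delta_{l_*}/(m-1)$.

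(ii), (iii): By (4.5),

$$\Big|s(\zeta;Y)-\frac{v_r+|p-\zeta|^2}2\Big|\le\frac m{12}\big(\delta_rD+\delta_r^2\big).$$

Also $m\delta_r^2\le v_r\le1.1\,m\delta_r^2$ and $D^2\le|p-\zeta|^2\le mD^2$. If $l_*=r$, the right-hand side is at most $m\delta_r^2/4$, which gives (ii) and (iii). If $l_*<r$, then $D\ge m\delta_r$. The right-hand side is then at most $(D^2+m\delta_r^2)/12$, which gives (ii). ∎

By (4.4) and (ii), every point assembled from such blocks belongs to $Q$.

### 4.3. How to reach the boundary without increasing the barrier.

*Proof of Theorem 4.1.* Suppose that $f$ satisfies the hypotheses on the domain (4.3), and that (4.1) fails.

*The process.* Start with all $k$ blocks at level $0$, with independent uniform labels. In round $r=0,1,\dots$, visit the blocks $j=1,\dots,k$ in turn. At block $j$, replace the state $Y_r(p,\theta)$ by $Y_{r+1}(p+\delta_ra,\theta')$. Here $\theta'$ is a fresh uniform label. The letter $a$ is drawn uniformly among those of parity $\chi_j(w^{r-1})$, or of parity $+1$ when $r=0$. The letters drawn in round $r$ form the word $w^r$, so the sequence of words is admissible.

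Let $X$ be the point assembled from the current states. We claim that no replacement increases $\mathbf Ef(X)$.

Consider the visit to block $j$ in round $r$. Condition on all histories and on the labels of all other blocks. The label of block $j$ is still uniform, since no choice in the process depends on it. Let $x$ be the point assembled from $P_r(p)$ in block $j$ and the current states in the other blocks. Then $X=x+\xi$ before the replacement and $X=x+\eta$ after it. We verify the hypotheses of Lemma 3.2.

*Covariances.* Using $|a|^2=m$ and $v_r-v_{r+1}=m\delta_r^2$, we find

$$P_{r+1}(p+\delta_ra)=P_r(p)+L_{r,p}(a,0).$$

Hence, as vectors in block $j$,

$$\xi=L_{r,p}\Big(\frac m{12}\varepsilon e_i,\ \frac m{12}\varepsilon'\Big),\qquad
\eta=L_{r,p}\Big(a+\frac{\varepsilon e_i}{12},\ \frac{\varepsilon a_i}{12}+\frac{\varepsilon'}{12m}\Big). \tag{4.7}$$

In the first formula $(i,\varepsilon,\varepsilon')$ is the old label, and in the second it is the new one. By (4.2), both arguments of $L_{r,p}$ have zero mean, and their covariance matrices are

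$$\operatorname{Diag}\Big(\frac m{144}I,\ \frac{m^2}{144}\Big)\succeq2M\,I,\qquad
\operatorname{Diag}\Big(\big(1+\tfrac1{144m}\big)I,\ \tfrac1{144}+\tfrac1{144m^2}\Big)\preceq2I .$$

Thus $M\,\mathbf E\eta\eta^T\preceq\mathbf E\xi\xi^T$.

*Distance to the boundary.* Let $h$ be a value of $\xi$ or $\eta$. By (4.7), $h=L_{r,p}(u,\tau)$ with $\|u\|_1\le m+1$ and $|\tau|\le m/12$.

Fix $z=\sum_l\delta_l\tilde w^l\in Z$ with $(\tilde w^l)$ admissible. Let $l_0$ be the first $l<r$ with $\tilde w^l\ne w^l$, and put $l_0=r$ if there is none. By (4.5) and Lemma 4.3(i),

$$\Delta\equiv|s_z(x+h)-s_z(x)|\le3(m+1)\delta_r\delta_{l_0}+\tfrac m{12}\delta_r^2\le4m\,\delta_r\delta_{l_0}.$$

There are two cases.

(a) Let $l_0\ge r-1$. Then $\Delta\le4m^2\delta_r^2$. Every block has level at most $r+1$, so Lemma 4.3(ii) gives

$$s_z(x)\ge km\delta_{r+1}^2/4=k\delta_r^2/(4m).$$

Hence $\Delta/s_z(x)\le16m^3/k$.

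(b) Let $l_0\le r-2$. Then $\Delta\le4\delta_{l_0}^2/m$. By Lemma 4.2 and admissibility, either $w^{l_0}$ and $\tilde w^{l_0}$, or $w^{l_0+1}$ and $\tilde w^{l_0+1}$, differ in at least $k/(2m)$ letters. Since $l_0+1<r$, Lemma 4.3(i) gives $D\ge\delta_{l_0+1}$ in each of the corresponding blocks. By Lemma 4.3(ii),

$$s_z(x)\ge\frac k{2m}\cdot\frac{\delta_{l_0+1}^2}3=\frac{k\delta_{l_0}^2}{6m^3}.$$

Hence $\Delta/s_z(x)\le24m^2/k\le16m^3/k$.

The slacks are affine, and $|x|+k|h|\le3k\varrho_0<\varrho$. Therefore

$$\pi_x(h)\le16m^3/k\le1/\Lambda .$$

Lemma 3.2 applies, and the claim follows.

*Conclusion.* Let $X_r$ be the random point after $r$ complete rounds. It takes finitely many values, and $\mathbf Ef(X_r)\le\mathbf Ef(X_0)<\infty$. So for each $r$ there is a value $x_r$ of $X_r$ with $f(x_r)\le\mathbf Ef(X_0)$.

Extend the words of $x_r$ to an infinite admissible sequence, and let $z\in Z$ be the corresponding point. By Lemma 4.3(iii), $s_z(x_r)\le3km\delta_r^2$. Lowering the last coordinate of $x_r$ by this amount leaves $Q$. Since $Q$ is bounded, a subsequence of $(x_r)$ converges to a boundary point. But $f$ is bounded above along this subsequence, a contradiction. ∎

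### 4.4. The worst-case exponent.

THEOREM 4.4. (i) *Every s.c.b. on $Q_{n,4}$ that is $\gamma$-normal, is $\gamma$-regular, or makes $\gamma$-long steps has $\gamma\ge cn$, whatever its parameter. For steps with tolerance $\kappa$, the bound is $\gamma\ge cn/(1+\kappa)^2$.*

(ii) *Every bounded domain in $\mathbf R^n$ has a $Cn$-s.c.b. satisfying* (N), (R) *and* (P) *with $\gamma=Cn$.*

*Proof.* (i): Combine Proposition 3.1 with Theorem 4.1.

(ii): Take the barrier of SC.VI, with parameter $\vartheta=O(n)$. By SC.II, SC.III and SC.V, it is $6\vartheta$-normal. Its fourth derivative along $h$ is at most $9C\vartheta^2\pi_x(h)^2\|h\|_x^2$ in absolute value, so it is $O(\vartheta)$-regular. Finally, $12\vartheta\,\pi_x(h)\|h\|_x\le1$ implies $\|h\|_x\le1/2$ by SC.III. Thus (P) with $\gamma=12\vartheta$ follows from SC.IV. ∎

REMARK 4.1. Let $n$ be large and let $\Phi$ be any $\vartheta$-s.c.b. on $Q_{n,4}$. By (i), some predictor step has $\Psi_x(h)>1$ although $\|h\|_x^2\le CT/n$. Here $\|h\|_x>1/2$ by SC.IV, and $T\le3\vartheta$ by SC.III. Hence

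$$T\ge cn,\qquad\|h\|_x\le C\sqrt{\vartheta/n}.$$

When $\vartheta=O(n)$, a step of $O(1)$ Dikin radii is rejected while the boundary is $\Omega(n)$ radii away.

## 5. The price of long steps on the $\ell_1$-ball.

The logarithmic barrier of a polytope is 2-normal and 2-regular, so for polytopes the issue is the size of the parameter. Let $\mathcal B_n=\{x\in\mathbf R^n:\|x\|_1<1\}$.

### 5.1. Lower bound.

THEOREM 5.1. *Let $Q$ be a domain with $\mathcal B_n\subset Q\subset(1+4^{-n})\mathcal B_n$, and let $\Phi$ be a $(\Lambda,4)$-quadratic $\vartheta$-s.c.b. on $Q$. Then*

$$\vartheta\ge2^{\,n/(1008\Lambda)-12}.$$

*In particular, if $\Phi$ has exponent $\gamma$, then $\vartheta\ge c\,2^{cn/\gamma}$.*

*Proof.* Put $k=\lceil6\Lambda\rceil\le7\Lambda$ and

$$N=\lfloor n/(144k)\rfloor-1\ge n/(1008\Lambda)-2 .$$

If $N\le0$, the bound follows from $\vartheta\ge1$. Otherwise choose $N+1$ disjoint groups of coordinates, each made of $k$ blocks of size 144.

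In each block of group $r$, $1\le r\le N+1$, consider two random vectors. With $d_r=3\cdot4^{-r}/(144k)$, they are $\pm24d_re_i$, with uniform sign and uniform $i$ in the block, and $d_r$ times a uniform vector of signs. All choices are independent. The covariances of the two vectors are $4d_r^2I$ and $d_r^2I$. Let $\xi_r$ and $\eta_r$ be the respective sums over the group, so that

$$\|\xi_r\|_1=4^{-r}/2,\qquad\|\eta_r\|_1=3\cdot4^{-r}.$$

For $0\le r\le N$ put

$$Y_r=\sum_{l=1}^r\eta_l,\qquad U_r=\sum_{l=r+1}^{N+1}2^{l-r-1}\xi_l,\qquad G_r=\mathbf E\Phi(Y_r+U_r)-\mathbf E\Phi(Y_r).$$

Then $\|Y_r\|_1=1-4^{-r}$, $\|2U_r\|_1\le4^{-r}/2$ and $U_{r-1}=\xi_r+2U_r$.

Pass from $Y_{r-1}+\xi_r+2U_r$ to $Y_{r-1}+\eta_r+2U_r$ one block at a time, conditioning on all other blocks. With the current block set to zero, the point has $\ell_1$-norm at most $1-4^{-r}/2$. Both vectors in the current block have $\ell_1$-norm at most $3\cdot4^{-r}/k$. Their gauges are therefore at most $6/k\le1/\Lambda$, and Lemma 3.2 gives

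$$\mathbf E\Phi(Y_r+2U_r)\le\mathbf E\Phi(Y_{r-1}+U_{r-1}).$$

Jensen's inequality gives $\mathbf E\Phi(Y_r)\ge\mathbf E\Phi(Y_{r-1})$. Hence, by convexity,

$$G_r\le\tfrac12\big[\mathbf E\Phi(Y_r+2U_r)-\mathbf E\Phi(Y_r)\big]\le\tfrac12G_{r-1}. \tag{5.1}$$

Since $2U_0\in Q$, SC.III gives $\Phi(U_0)-\Phi(0)\le\langle\Phi'(U_0),U_0\rangle\le\vartheta$. Thus $G_0\le\vartheta$.

At the other end, $Y_N$ and $U_N=\xi_{N+1}$ have disjoint supports, so $\|Y_N+16U_N\|_1=1+4^{-N}$. This point is outside $Q$, whence $\pi_{Y_N}(U_N)\ge1/16$. By SC.II,

$$G_N=\mathbf E\mathcal R_{Y_N}(U_N)\ge\rho(1/16)>2^{-10}.$$

Now (5.1) yields $\vartheta\ge2^{N-10}$. The last statement follows from Proposition 3.1. ∎

### 5.2. Upper bound.

THEOREM 5.2. *For $8\le\gamma\le n$, the ball $\mathcal B_n$ has a $\gamma$-normal and $\gamma$-regular s.c.b. with parameter at most $Cn^92^{32n/\gamma}$.*

*Proof.* Let $k=\lfloor\gamma/4\rfloor\ge2$ and $D=2^{n/k}$. For $\varepsilon\in\{\pm1\}^n$ put $\ell_\varepsilon=1-\langle\varepsilon,x\rangle$. Define

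$$f(x)=\frac1k\ln\sum_\varepsilon\ell_\varepsilon^{-k},\qquad S(x)=f(x)+\sum_{i=1}^nf(A_ix),$$

where $A_i$ divides the $i$-th coordinate by $2k$. We have $f\ge0$, and $S$ tends to $+\infty$ at the boundary. We show that a multiple of $S$ is the required barrier.

*Derivatives.* Give $\varepsilon$ probability proportional to $\ell_\varepsilon^{-k}$. For directions $v,h$ put $a=\langle\varepsilon,v\rangle/\ell_\varepsilon$ and $b=\langle\varepsilon,h\rangle/\ell_\varepsilon$. Then $r\equiv\pi_x(h)=\max_\varepsilon|b|$. Write $\bar a=a-\mathbf Ea$ and $\bar b=b-\mathbf Eb$. Differentiation gives

$$\begin{aligned}
Df[v]&=\mathbf Ea,\qquad D^2f[v,v]=\mathbf Ea^2+k\,\mathbf E\bar a^2,\\
D^3f[h,v,v]&=2\mathbf Eba^2+k\,\mathbf E\bar ba^2+2k\,\mathbf E\bar aab+k^2\,\mathbf E\bar b\bar a^2,\\
D^4f[h,h,h,h]&=6\mathbf Eb^4+8k\,\mathbf E\bar bb^3+3k\operatorname{Var}(b^2)\\
&\quad+6k^2\,\mathbf E\big[(b^2-\mathbf Eb^2)\bar b^2\big]+k^3\big[\mathbf E\bar b^4-3(\mathbf E\bar b^2)^2\big].
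\end{aligned}$$

Using $|b|\le r$, $|\bar b|\le2r$ and the Cauchy–Schwarz inequality, we obtain $(Df[v])^2\le D^2f[v,v]$ and

$$\begin{aligned}
|D^3f[h,v,v]|&\le(2+2k+\sqrt k)\,r\,D^2f[v,v]\le4k\,r\,D^2f[v,v],\\
|D^4f[h,h,h,h]|&\le r^2\big[(6+11k)\mathbf Eb^2+(6k+4k^2)k\,\mathbf E\bar b^2\big]\\
&\le4k(4k+1)\,r^2D^2f[h,h].
\end{aligned} \tag{5.2}$$

Since $A_i\mathcal B_n\subset\mathcal B_n$, we have $\pi_{A_ix}(A_ih)\le\pi_x(h)$. So the final bounds in (5.2) hold for $S$ and its positive multiples. Also $(DS[h])^2\le(n+1)D^2S[h,h]$.

*The Hessian dominates the gauge.* Let $s=1-\|x\|_1=\min_\varepsilon\ell_\varepsilon$. Introduce $\lambda>0$ so that $(\varepsilon,\lambda)$ has joint density proportional to $\lambda^{k-1}e^{-\lambda\ell_\varepsilon}$. The law of $\varepsilon$ is the same as above. Given $\lambda$, the signs $\varepsilon_i$ are independent with means $\tanh(\lambda x_i)$. Given $\varepsilon$, the variable $\lambda$ has a gamma law.

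Since $\mathbf E\ell_\varepsilon^k\le2^ns^k$, the moments of the gamma law give

$$\mathbf E\lambda\le\frac ks,\qquad\mathbf E\lambda^{-1}=\frac{\mathbf E\ell_\varepsilon}{k-1}\le Ds,\qquad\mathbf E\lambda^2\langle\varepsilon,h\rangle^2=k(k+1)\,\mathbf Eb^2 .$$

By Markov's inequality, $\lambda\in[\frac1{4Ds},\frac{4k}s]$ with probability at least $1/2$. Therefore some $\lambda$ in this interval satisfies

$$\Big(\sum_ih_i\tanh(\lambda x_i)\Big)^2+\sum_i\frac{h_i^2}{\cosh^2(\lambda x_i)}\le64k^2D^2s^2\,D^2f(x)[h,h]. \tag{5.3}$$

Put $H=(D^2S(x)[h,h])^{1/2}$ and $\Gamma=\sum_i|h_i|/(s+|x_i|)$. Apply (5.3) to the pair $(A_ix,A_ih)$. The slack of $A_ix$ lies between $|x_i|/2$ and $s+|x_i|$, so the argument of the $i$-th hyperbolic cosine is at most 4 in absolute value. Hence $|h_i|\le Ck^2D(s+|x_i|)H$, and

$$\Gamma\le Cnk^2DH .$$

Next apply (5.3) to $(x,h)$. Let $\sigma\in\{\pm1\}^n$ satisfy $\sigma_ix_i=|x_i|$. Since $1-\tanh y\le1/(1+y)$ for $y\ge0$,

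$$|\sigma_i-\tanh(\lambda x_i)|\le4Ds/(s+|x_i|).$$

Thus $|\langle\sigma,h\rangle|\le8kDsH+4Ds\Gamma$.

Finally, if $\varepsilon$ differs from $\sigma$ exactly on a set $I$, then $\ell_\varepsilon=s+2\sum_{i\in I}|x_i|$. It follows that $|b|\le|\langle\sigma,h\rangle|/s+2\Gamma$, and so

$$\pi_x(h)\le Cnk^2D^2H. \tag{5.4}$$

*Scaling.* By (5.2) and (5.4), $|D^3S[h,h,h]|\le Cnk^3D^2H^3$. Hence $\Phi=WS$ is s.c. for $W=(Cnk^3D^2)^2$. Its parameter is at most

$$(n+1)W\le Cn^92^{4n/k}\le Cn^92^{32n/\gamma}.$$

By (5.2) and SC.V, it is $4k$-normal and $4k$-regular. ∎

By Remark 2.1, this barrier also makes $6\gamma$-long steps. The two theorems show that, for large $n$, the best exponent on $\mathcal B_n$ among barriers with parameter at most $n^{11}$ is of order $n/\ln n$.

## 6. Applications and extensions.

### 6.1. Domains arising in applications.

COROLLARY 6.1. *A $\vartheta$-s.c.b. with exponent $\gamma$ has $\vartheta\ge c\,2^{cn/\gamma}$ on the interior of each of the following sets:*

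(i) *the nuclear norm ball of $n\times n$ matrices, and the cone over it;*

(ii) *any closed convex cone of polynomials of degree at most 4 in $n$ variables that contains the sums of squares and consists of nonnegative polynomials.*

*Proof.* By Proposition 3.1, it suffices to find an affine section covered by Theorem 5.1. For (i), take the diagonal matrices.

For (ii), put $\epsilon=4^{-n}$. Let $e$ be an interior point of the cone of sums of squares, scaled so that $e\le\epsilon/2$ on $\{\pm1\}^n$. Choose $\lambda$ so large that

$$by+\lambda(y^2-1)^2\ge-|b|-\epsilon/(2n)\qquad\text{for all real }y\text{ and }|b|\le1 .$$

Consider the affine family

$$P_b(y)=e(y)+1+\epsilon/2+\sum_{i=1}^n\big[b_iy_i+\lambda(y_i^2-1)^2\big].$$

If $\|b\|_1<1$, then $P_b-e$ is a sum of nonnegative univariate polynomials. It is therefore a sum of squares, and $P_b$ is an interior point of the cone. Conversely, if $P_b$ is an interior point, it is positive on $\{\pm1\}^n$, which forces $\|b\|_1<1+\epsilon$. ∎

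### 6.2. Primal-dual symmetry.

The cones dual to the nuclear norm cone and to the sums of squares are given by linear matrix inequalities of polynomial size. They have 2-normal, 2-regular barriers with polynomial parameters. By Corollary 6.1, the cost of a bounded exponent can thus be polynomial for a cone and exponential for its dual. This supports the suggestion in [12, Section 7.3] to work on the side with the better barrier.

In general there need not be a better side.

COROLLARY 6.2. *There is a closed pointed convex cone in $\mathbf R^{2n+2}$, with nonempty interior, such that for every s.c.b. $\Phi$ on it neither $\Phi$ nor $\Phi_*$ has exponent less than $cn$.*

*Proof.* Let $K$ be the closed cone over $Q_{n,4}$, let $K_*$ be its dual, and take $K\times K_*$. The function $\Phi_*$ is s.c. on $-\operatorname{int}(K_*\times K)$ by [12, SC.V]. Both domains have an affine section isomorphic to $Q_{n,4}$. Apply Proposition 3.1 and Theorem 4.1. ∎

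For large $n$, neither this cone nor its dual has a logarithmically homogeneous s.c.b. with negative curvature.

### 6.3. What remains open.

Our bounds concern individual steps, not the number of iterations on a given instance. They also concern barriers on the domain as given, and additional variables can change the answer. For example, $\mathcal B_n$ is a projection of the polytope

$$\Big\{(x,u):\ |x_i|<u_i,\ \sum_iu_i<1\Big\},$$

whose logarithmic barrier has exponent 2 and parameter $2n+1$. By Theorem 5.1, this reformulation reduces the cost of a bounded exponent from exponential to linear. We do not know whether every convex body has a lifting with bounded exponent and polynomial parameter.

Finally, for bounded $Q$ the function $\Phi_*$ is finite everywhere, so only the primal boundary limits a cone-free step. On a cone, one could ask only that steps be long relative to the nearer of the primal and dual boundaries. Corollary 6.2 does not decide whether this weaker guarantee can always be achieved with a dimension-free constant.

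## REFERENCES

[1] Bubeck, S., Eldan, R. "The entropic barrier: exponential families, log-concave geometry, and self-concordance", *Mathematics of Operations Research* **v.** 44 (2019), 264–276.

[2] Dahl, J., Tunçel, L., Vandenberghe, L. "New complexity bounds for primal-dual interior-point algorithms in conic optimization", arXiv:2509.10263.

[3] Güler, O. "On the self-concordance of the universal barrier function", *SIAM J. Optim.* **v.** 7 (1997), 295–303.

[4] Güler, O. "Hyperbolic polynomials and interior point methods for convex programming", *Mathematics of Operations Research* **v.** 22 (1997), 350–377.

[5] Hildebrand, R. "Projectively self-concordant barriers on convex sets", arXiv:1909.01883.

[6] Karimi, M., Tunçel, L. "Primal-dual interior-point methods for domain-driven formulations", *Mathematics of Operations Research* **v.** 45 (2020), 591–621.

[7] Kurzweil, J. "On approximation in real Banach spaces", *Studia Math.* **v.** 14 (1954), 214–231.

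[8] Lee, Y. T., Yue, M.-C. "Universal barrier is $n$-self-concordant", *Mathematics of Operations Research* **v.** 46 (2021), 1129–1148.

[9] Lindeberg, J. W. "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung", *Math. Z.* **v.** 15 (1922), 211–225.

[10] Nemirovski, A. *On normal self-concordant barriers and long-step interior-point methods*, Report, Faculty of IE&M, Technion, Haifa, 1997.

[11] Nemirovskii, A. S., Semenov, S. M. "On polynomial approximation of functions on Hilbert space", *Math. USSR-Sb.* **v.** 21 (1973), 255–277.

[12] Nemirovski, A., Tunçel, L. "'Cone-free' primal-dual path-following and potential-reduction polynomial time interior-point methods", *Math. Prog. A* **v.** 102 (2005), 261–294. Section and formula numbers refer to the preprint.

[13] Nesterov, Yu., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

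[14] Nesterov, Yu., Nemirovski, A. "Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods", *Mathematics of Operations Research* **v.** 23 (1998), 1–38.

[15] Nesterov, Yu., Todd, M. J. "Self-scaled barriers and interior-point methods for convex programming", *Mathematics of Operations Research* **v.** 22 (1997), 1–42.

[16] Nesterov, Yu., Tunçel, L. "Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems", arXiv:1412.1857.

[17] Schulman, L. J. "Coding for interactive communication", *IEEE Trans. Inform. Theory* **v.** 42 (1996), 1745–1756.
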